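# Global Convergence of Gradient Flow for Wide Models with Gated, Homogeneous and Analytic Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a wide model is a particle method for minimizing a convex function of a measure. The general guarantees for this method are conditional: if the many-particle flow converges, then its limit is optimal. We prove a guarantee with no such condition for *gated* models, whose units are quadratic in one group of parameters, and analytic and homogeneous of degree $q\ge1$ in the others. This class contains CP tensor decompositions of order at least three, multi-head linear attention and a universal family of gated networks.

Consider any smooth convex loss on a Hilbert space whose gradient is bounded on sublevel sets, and a Gaussian initialization in the mean-field scaling, with second moment $M_0$. In the many-particle limit, the excess objective at time $t$ is at most $M_0/((2q+4)t)$. If there is no regularizer and the units can change sign, it vanishes at every positive time. The data need not be finite or generic, and a minimizer need not exist.

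The proof rests on a rigidity theorem: a bounded measurable residual that moves the particles with finite energy satisfies the dual feasibility condition of the convex problem, on average in time. We give no bound on the number of particles.

## 1 Introduction

Many learning problems ask for a sum of parameterized units $\Phi(u)$, in a Hilbert space $\mathcal F$, that makes a convex loss $R$ small. Describing the sum by a nonnegative measure gives the convex problem

$$F^*=\inf_{\mu\in\mathcal M_+(\mathbb R^d)}F(\mu),\qquad F(\mu)=R\Big(\int\Phi\,d\mu\Big)+\int V\,d\mu,\tag{1}$$

where $V\ge0$ is an optional regularizer. In practice one takes $\mu=\frac1m\sum_{i=1}^m\delta_{u_i}$ and runs gradient descent on the particles $u_i$, which is a non-convex problem. We write $\mu_{m,t}$ for the measure obtained by gradient flow at time $t$.

Chizat and Bach [1] proved that $F(\mu_{m,t})\to F^*$ as $m,t\to\infty$ for $2$-homogeneous and partially $1$-homogeneous units. Besides conditions on regularity and initialization, they assume that the limiting Wasserstein gradient flow converges. This is a hypothesis on the unknown trajectory, and their theorem has no rate [1, App. C.5].

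We identify a structure of the *units* under which the conclusion holds for every problem, with a rate. Split the parameters as $u=(v,\theta)$. We ask that $\Phi$ and $V$ be quadratic in $v$, and analytic and $q$-homogeneous in $\theta\neq0$, with $q\ge1$. Examples are:

- *Tensor decomposition, completion and sensing* of any order at least $3$, where $\Phi(u)$ is a linear image of $a_1\otimes\dots\otimes a_p$. Tensor decomposition is listed as an application in [1], but these units grow too fast for its theorems.
- *Neural networks* with bilinear or quadratic units, linear attention heads, or gated linear units [2, 3] with a homogeneous analytic gate. The loss may be a population risk.
- *Sparse deconvolution* with an analytic filter, after a suitable lifting.

For such units, a smooth convex loss and a Gaussian initialization $\mu_0$ of any fixed variance (Assumptions 2.2), we show that

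$$\limsup_{m\to\infty}F(\mu_{m,t})-F^*\le\frac{1}{(2q+4)\,t}\int|u|^2\,d\mu_0(u)\qquad\text{for all }t>0.\tag{2}$$

The right-hand side does not depend on the loss, the data or the size of a minimizer.

### 1.1 Review of global convergence results and previous work

**Conditional results.** The mean-field description of training appears in [1, 4, 5, 6]. For ReLU networks and under a Sard-type hypothesis, Wojtowytsch [7] shows that reaching the Bayes risk is equivalent to convergence of the velocity potential. Petit, Poon and Peyré [8] extend [1] to GELU-type activations and softmax attention. They also assume that the flow converges, and that the units grow at most quadratically.

**Modified dynamics.** The convergence hypothesis can be avoided by adding noise [4] or by injecting fresh particles [9]. It can also be avoided by moving the positions much more slowly than the weights, under non-degeneracy assumptions [10].

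**Special problems.** Noiseless global convergence is known for linearly independent training inputs [11]. It is also known for Wasserstein–Fisher–Rao descent on Gaussian mixtures with finitely many observations, through a finite-dimensional Łojasiewicz inequality [12]. Local rates for population losses of shallow networks are proved in [13].

**Tensor models.** Large initializations lead to the lazy regime [14]. Beyond it, [15] and [16] analyze modified algorithms, the second for orthogonal targets. Finite-time blow-up of single components, which also drives our proof, is used in [17] to describe the flow for diagonal targets and vanishing initialization.

We know of no earlier result that covers the unmodified flow in the mean-field scaling, for a universal family of units and arbitrary data, with no hypothesis on the trajectory.

### 1.2 Organization of the paper and summary of contributions

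- In Section 2 we take the many-particle limit of the *residual* that drives the particles. The limit is a bounded measurable control with finite energy.
- In Section 3 we state the rigidity theorem for such controls and deduce (2). Without regularizer, and when the units can change sign, we obtain $F(\mu_{m,t})\to F^*$ for each fixed $t>0$.
- In Section 4 we treat the examples. For polynomial gated units that can change sign and finite-dimensional least squares, a finite width gives exponential convergence to a global minimizer, simultaneously for all targets in a bounded set. Networks with a homogenized SwiGLU unit and bounded inputs reach the Bayes risk in the many-particle limit.

These results have limits. They concern continuous time, they use the unbounded support of $\mu_0$, and they are not quantitative in $m$. They do not cover ReLU gates, the usual non-homogeneous SwiGLU unit, or the two classes of units studied in [1].

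**Borrowed ideas.** The use of the second moment in the last step of the proof is close to [7]. Rescaling around a blow-up time follows Giga and Kohn [18]. The renormalization of small analytic arcs is in the spirit of Yomdin [19] and Brody [20], and the choice of good times is Pliss's argument [21]. Detecting a path through the exponential growth of a linear system that it drives is an idea of Hambly and Lyons [22].

**Notation.** We write $\hat u=u/|u|$, $D_\rho=\{\xi\in\mathbb C:|\xi|<\rho\}$ and $W_2$ for the Wasserstein distance. On $\mathbb C^d$, the product $u\cdot u'$ is bilinear and $|u|$ is the Hermitian norm. We set $F(\mu)=\infty$ when the integrals in (1) do not converge absolutely.

## 2 Particle gradient flows and their controls

### 2.1 Setting and assumptions

Write $u=(v,\theta)\in\mathbb R^k\times\mathbb R^{d-k}$ and $\Omega=\{\theta\ne0\}$. Fix $q\ge1$ and set $p=q+2$.

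**Definition 2.1.** A map $\Phi$ from $\mathbb R^d$ to a Hilbert space is *gated* if

$$\Phi(v,\theta)=\frac12\sum_{i,j=1}^kv_iv_jB_{ij}(\theta),$$

where the maps $B_{ij}=B_{ji}$ are positively $q$-homogeneous, and real-analytic away from $0$.

A gated map is positively $p$-homogeneous and locally Lipschitz, and it vanishes outside $\Omega$.

**Assumptions 2.2.** $\mathcal F$ is a separable Hilbert space, and:

1. *(smooth convex loss)* $R:\mathcal F\to\mathbb R_+$ is convex and differentiable. Its gradient $R'$ is Lipschitz on bounded sets and bounded on sublevel sets.
2. *(gated units)* $\Phi$ and $V$ are gated, with the same $k$ and $q$, and $V\ge0$.
3. *(initialization)* $\sup_mF(\mu_{m,0})<\infty$, and $\mu_{m,0}$ converges in $W_2$ to a probability measure $\mu_0$ with a positive continuous density.

The first condition is that of [1]. The third holds almost surely for independent samples from any non-degenerate Gaussian, by the law of large numbers. We set $M_0=\int|u|^2d\mu_0$.

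To lighten the notation we absorb $V$: we replace $\mathcal F$, $\Phi$ and $R$ by $\mathcal F\times\mathbb R$, $(\Phi,V)$ and $(f,a)\mapsto R(f)+a$. Let $\mathcal C$ be the closed convex cone generated by the range of $\Phi$. It contains $\int\Phi\,d\mu$ whenever $F(\mu)<\infty$.

### 2.2 Particle gradient flow

For $h\in\mathcal F$, let $G_h(u)=\langle h,\Phi(u)\rangle$, with the convention $\nabla G_h=0$ outside $\Omega$. Given paths $u_1,\dots,u_m$, set

$$\mu_{m,t}=\frac1m\sum_i\delta_{u_i(t)},\qquad f_m(t)=\int\Phi\,d\mu_{m,t},\qquad M_m(t)=\int|u|^2d\mu_{m,t}.$$

**Definition 2.3.** Locally absolutely continuous paths $u_1,\dots,u_m:\mathbb R_+\to\mathbb R^d$ are *driven by* $r_m:\mathbb R_+\to\mathcal F$ if

$$u_i'(t)=-\nabla G_{r_m(t)}(u_i(t))\qquad\text{for a.e. }t.$$

They form a *particle gradient flow* if moreover $r_m(t)=R'(f_m(t))$.

This is the time scale of [1]. When $\Phi$ is a polynomial, the classical gradient flow satisfies the definition. Indeed, on the set of times where $\theta_i=0$, we have $v_i'=0$, and $\theta_i'=0$ almost everywhere. In general one obtains a flow by freezing each particle that reaches $\{\theta=0\}$. Our results hold for every flow.

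The derivative of $\Phi(u_i(t))$ vanishes almost everywhere on $\{t:\theta_i(t)=0\}$. The chain rule and Euler's identity therefore give, for a.e. $t$,

$$\frac d{dt}F(\mu_{m,t})=-\frac1m\sum_i|u_i'(t)|^2,\qquad M_m'(t)=-2p\,\langle r_m(t),f_m(t)\rangle.\tag{3}$$

The second identity holds for any driven particles. The first excludes blow-up at fixed $m$. Under Assumptions 2.2, it also gives

$$\Lambda:=\sup_{m,t}\|r_m(t)\|<\infty,\qquad\sup_m\frac1m\sum_i\int_0^\infty|u_i'(t)|^2dt<\infty.\tag{4}$$

### 2.3 Many-particle limit

A *control* is a measurable map $r:\mathbb R_+\to\mathcal F$ with $\|r(t)\|\le\Lambda$. For $u\in\Omega$, let $X_t^r(u)$ be the maximal solution in $\Omega$ of

$$\partial_tX=-\nabla G_{r(t)}(X),\qquad X_0=u.\tag{5}$$

Its *energy* is $E^r(u)=\int|\partial_tX_t^r(u)|^2dt$, where the integral runs over the maximal interval of existence. Since $p>2$, the solution may blow up in finite time.

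**Proposition 2.4 (Many-particle limit).** Let $\Phi$ be gated. Consider driven particles that satisfy (4), and suppose that $\mu_{m,0}$ converges in $W_2$ to a measure $\mu_0$ with a positive continuous density. Then every subsequence of $(r_m)$ has a further subsequence that converges, weakly in $L^2(0,b;\mathcal F)$ for all $b$, to a control $r$ with $E^r\in L^1_{\rm loc}(\Omega)$.

The proof is in Appendix A. We use no other property of the limit.

## 3 Convergence to the global infimum

### 3.1 General idea

At a minimizer of (1), the residual $h$ satisfies the dual feasibility condition $G_h\ge0$ [1, Prop. 3.1]. If a *constant* control violates this condition, an open set of particles blows up in finite time, and the energy is infinite.

The control of Proposition 2.4 is only measurable, which creates two difficulties. First, it may have emptied the region where its potential is currently negative. Second, it can stop any given particle just before blow-up, through a change that is tiny in $L^1$.

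Gating resolves the first difficulty. The points $(0,\theta)$ are at rest for every control, so there are always particles near them, and these react arbitrarily fast when $|\theta|$ is large. Analyticity resolves the second. We show that small changes of the control cannot keep the energy finite along a whole arc of particles whose blow-up times vary.

### 3.2 Rigidity of controls with finite energy

**Theorem 3.1 (Rigidity).** Let $\Phi$ be gated and let $r$ be a bounded measurable control with $E^r\in L^1_{\rm loc}(\Omega)$. Then

$$\int_0^t\langle r(s),\Phi(u)\rangle\,ds\ge0\qquad\text{for all }t\ge0\text{ and }u\in\mathbb R^d.$$

The proof occupies Appendices B and C.

**Corollary 3.2.** In the setting of Proposition 2.4, for all $t>0$ and $f\in\mathcal C$,

$$\limsup_{m\to\infty}\Big[\int_0^t\langle r_m(s),f_m(s)-f\rangle\,ds+\frac{M_m(t)}{2p}\Big]\le\frac{M_0}{2p}.$$

If $\mathcal C=-\mathcal C$, then also $\mu_{m,t}\to\mu_0$ weakly, so that $\liminf_mM_m(t)\ge M_0$.

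*Proof.* It is enough to argue along the subsequences given by Proposition 2.4. By (3), the bracket equals $M_m(0)/(2p)-\int_0^t\langle r_m,f\rangle$. It converges to $M_0/(2p)-\int_0^t\langle r,f\rangle$, and the last integral is nonnegative by Theorem 3.1.

If $\mathcal C=-\mathcal C$, this integral vanishes for all $t$ and all $f\in\mathcal C$. By separability, $G_{r(s)}=0$ for a.e. $s$, so $X_t^r$ is the identity. By Lemma A.1, $X_t^{r_m}$ tends to the identity locally uniformly on $\Omega$. Since $\mu_0(\Omega)=1$, the weak convergence follows. ∎

### 3.3 Main theorem

**Theorem 3.3.** Under Assumptions 2.2, any sequence of particle gradient flows satisfies

$$\limsup_{m\to\infty}F(\mu_{m,t})-F^*\le\frac{M_0}{2pt}\qquad\text{for all }t>0.$$

In particular $\lim_{m,t\to\infty}F(\mu_{m,t})=F^*$, however $m$ and $t$ tend to infinity.

If moreover $V=0$ and $\mathcal C=-\mathcal C$, then for every fixed $t>0$,

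$$\lim_{m\to\infty}F(\mu_{m,t})=F^*\qquad\text{and}\qquad\lim_{m\to\infty}W_2(\mu_{m,t},\mu_0)=0.$$

*Proof.* Let $F(\mu)<\infty$ and $f=\int\Phi\,d\mu$. The objective decreases along the flow and $R$ is convex, so

$$t\,\big(F(\mu_{m,t})-F(\mu)\big)\le\int_0^t\langle r_m,f_m-f\rangle\,ds.$$

Apply Corollary 3.2 and let $F(\mu)$ tend to $F^*$. This gives

$$\limsup_{m\to\infty}\Big[t\,\big(F(\mu_{m,t})-F^*\big)+\frac{M_m(t)}{2p}\Big]\le\frac{M_0}{2p}.\tag{6}$$

The rate follows, and the joint limit follows by monotonicity in $t$.

If $\mathcal C=-\mathcal C$, then $\liminf_m M_m(t)\ge M_0$. Hence (6) forces $F(\mu_{m,t})\to F^*$ and $M_m(t)\to M_0$. Weak convergence together with convergence of second moments is convergence in $W_2$. ∎

The two limits in the second part are compatible because $F$ is not continuous for $W_2$. A vanishing fraction of the particles travels far and fits the data, while the others stay in place.

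## 4 Case studies

Throughout this section, the flow with $m$ particles starts from the first $m$ terms of an i.i.d. sequence with a non-degenerate Gaussian law. All statements hold almost surely. The proofs are in Appendix D.

### 4.1 Tensors and polynomial networks

The following units are gated and satisfy $\mathcal C=-\mathcal C$. Here $\mathcal A$ is any linear map.

| Model | $\Phi$ | $v$ | $\theta$ |
|---|---|---|---|
| CP model of order $p\ge3$ | $\mathcal A(a_1\otimes\dots\otimes a_p)$ | $(a_1,a_2)$ | $(a_3,\dots,a_p)$ |
| Bilinear unit | $x\mapsto a\,(b\cdot x)(c\cdot x)$ | $(a,b)$ | $c$ |
| Quadratic unit | $x\mapsto a\,(b\cdot x)^2$ | $b$ | $a$ |
| Linear attention head | $X\mapsto W_OW_VXX^\top W_K^\top W_QX$ | $(W_O,W_V)$ | $(W_K,W_Q)$ |

**Proposition 4.1 (Exact convergence at finite width).** Let $\mathcal F$ be finite-dimensional and let $\Phi$ be a gated polynomial with $\mathcal C=-\mathcal C$. Let $V=0$ and $R(f)=\frac12\|f-y\|^2$. There is $\kappa>0$ with the following property.

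For every $b>0$ there is $m_0$ such that, for all $m\ge m_0$ and all $\|y\|\le b$, the particles converge to a global minimizer, and

$$F(\mu_{m,t})-F^*\le e^{-\kappa t}\qquad\text{for }t\ge1.$$

There is no assumption of rank, incoherence or genericity on the target. It may be arbitrarily large compared with the initialization.

### 4.2 Gated neural networks

Let $\mathbb P$ be a distribution of inputs and labels whose input marginal $\mathbb P_x$ has compact support. Let $R$ be the risk on $L^2(\mathbb P_x)$, either for the square loss with square-integrable labels or for the logistic loss with labels $\pm1$. Its infimum is the Bayes risk. With $\bar x=(x,1)$, consider $V=0$ and

$$\Phi(a,b,\theta):x\mapsto a\,(b\cdot\bar x)\,|\theta|\,\sigma(\hat\theta\cdot\bar x),\qquad\sigma(s)=\frac s{1+e^{-s}}.\tag{7}$$

This is the SwiGLU unit [3] for $|\theta|=1$, extended $1$-homogeneously in $\theta$.

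**Proposition 4.2 (Bayes risk).** For every such $\mathbb P$ and every $t>0$, the risk at time $t$ tends to the Bayes risk as $m\to\infty$.

The same holds if $x$ is replaced in (7) by the output $H_\zeta(x)$ of lower layers, whose finitely many parameters $\zeta$ are trained simultaneously by gradient flow from a fixed $\zeta_0$. Here we assume that $H$ and $\partial_\zeta H$ are jointly continuous, and that $H_{\zeta_0}$ is injective on the support of $\mathbb P_x$.

### 4.3 Sparse deconvolution

Let $\Theta$ be the $n$-torus, let $\phi:\Theta\to\mathcal F$ be real-analytic, and let $R$ satisfy Assumption 2.2(1). Consider $J(\nu)=R(\int\phi\,d\nu)+|\nu|(\Theta)$ on signed measures. Deconvolution with a Dirichlet or periodized Gaussian filter has this form.

Take an analytic surjection $\pi:\mathbb S^n\to\Theta$, for instance $\pi(\omega)=\sqrt n\,(\omega_1,\dots,\omega_n)\bmod1$. For scalars $a,b$, set

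$$\Phi(a,b,\theta)=(a^2-b^2)\,|\theta|\,\phi(\pi(\hat\theta)),\qquad V(a,b,\theta)=(a^2+b^2)\,|\theta|.$$

**Proposition 4.3.** The signed measures $\nu_{m,t}=\frac1m\sum_i(a_i^2-b_i^2)|\theta_i|\,\delta_{\pi(\hat\theta_i)}$ satisfy

$$\limsup_{m\to\infty}J(\nu_{m,t})-\inf J\le\frac{M_0}{6t}\qquad\text{for all }t>0.$$

## 5 Conclusion

For gated, homogeneous and analytic units with Gaussian initialization, the energy bound of gradient flow forces dual feasibility, on average in time, in the many-particle limit. For smooth convex losses, global convergence of the objective follows at an explicit rate, with no analysis of the long-time behavior of the residual. It remains to bound the number of particles, and to find out what survives for non-smooth gates and for step sizes independent of the width.

## Supplementary material

- Appendix A: Basic facts and many-particle limit
- Appendix B: Blow-up along analytic arcs
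- Appendix C: Proof of the rigidity theorem
- Appendix D: Proofs for the case studies

## A Basic facts and many-particle limit

### A.1 Complex extension and stability

By compactness of the sphere and homogeneity, there is $\epsilon_0>0$ such that $\Phi$ extends holomorphically to the open cone

$$\Omega_{\mathbb C}=\mathbb C^k\times\{\theta:|\operatorname{Im}\theta|<\epsilon_0|\operatorname{Re}\theta|\}.$$

On compact subsets, the derivatives of $G_h$ are bounded by constants times $\|h\|$. We solve (5) in $\Omega_{\mathbb C}$, with real time. Each map $X_t^r$ is holomorphic on its open domain.

**Lemma A.1 (Stability).** Suppose that $X^r$ is defined on $[0,b]\times K$, with $K\subset\Omega_{\mathbb C}$ compact. There is a compact neighborhood $K'$ of $K$ with the following property. If controls $r_n$ converge to $r$ weakly in $L^2(0,b;\mathcal F)$, then $X^{r_n}$ is defined on $[0,b]\times K'$ for large $n$, and converges uniformly there to $X^r$.

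*Proof.* Choose $K'$ such that $X^r$ is defined on $[0,b]\times K'$. The functions

$$(t,u)\mapsto\int_0^t\nabla G_{r_n(s)-r(s)}(X_s^r(u))\,ds$$

tend to $0$ pointwise by weak convergence. They are equicontinuous, so their supremum $\epsilon_n$ tends to $0$.

Fix a compact neighborhood of the reference trajectories. As long as $X^{r_n}_t(u)$ stays in it,

$$|X_t^{r_n}(u)-X_t^r(u)|\le\epsilon_n+C\int_0^t|X_s^{r_n}(u)-X_s^r(u)|\,ds.$$

Grönwall's lemma shows that it stays there for large $n$, and gives the convergence. ∎

The energy of a path is lower semicontinuous under uniform convergence. Apply this on compact subintervals of the maximal interval. If $u_n\to u\in\Omega$ and $r_n\to r$ weakly on bounded intervals, we get

$$E^r(u)\le\liminf_nE^{r_n}(u_n).\tag{8}$$

In particular $E^r$ is measurable.

### A.2 Proof of Proposition 2.4

Weak compactness and a diagonal argument give the limit control $r$. A particle that starts at $u\in\Omega$ follows $X^{r_m}(u)$ on its maximal interval. So (4) bounds $\int_\Omega E^{r_m}d\mu_{m,0}$ uniformly in $m$.

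By Skorokhod's theorem, there are random variables $U_m\sim\mu_{m,0}$ that converge almost surely to $U\sim\mu_0$, and $U\in\Omega$ almost surely. Fatou's lemma and (8) give $\int E^rd\mu_0<\infty$. The density of $\mu_0$ is locally bounded below, so $E^r\in L^1_{\rm loc}(\Omega)$. ∎

### A.3 Two symmetries

*Scaling.* Let $a\ge0$ and $\lambda>0$. If $u(t)$ solves (5), then $\lambda^{1/q}u(a+\lambda t)$ solves it for the control $r(a+\lambda\,\cdot)$. Changing variables in the energy gives

$$E^{r(a+\lambda\,\cdot)}\big(\lambda^{1/q}X_a^r(u)\big)\le\lambda^{p/q}E^r(u).\tag{9}$$

*Conservation law.* Along real solutions, Euler's identities give $(|v|^2)'=-4G_{r(t)}$ and $(|\theta|^2)'=-2qG_{r(t)}$. So $2|\theta|^2-q|v|^2$ is constant, as in [24]. The cone

$$\mathcal K=\{u\in\mathbb R^d\setminus\{0\}:2|\theta|^2\ge q|v|^2\}$$

is therefore invariant for every control, in both time directions. Its section $\Sigma=\mathcal K\cap\mathbb S^{d-1}$ is a compact subset of $\Omega$.

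## B Blow-up along analytic arcs

In this appendix we fix $h\in\mathcal F$ with $\|h\|\le\Lambda$, and also regard it as a constant control.

### B.1 Constant controls

Let $g$ be the restriction of $G_h$ to the sphere, and let $\varphi_s$ be the flow of $-\nabla g$ on the invariant set $\Sigma$. We use two classical consequences of analyticity [23]:

- $g$ has finitely many critical values on $\Sigma$;
- every orbit in $\Sigma$ converges to a critical point as $s\to+\infty$, and also as $s\to-\infty$.

For $u\in\mathcal K$, polar coordinates and the time change $ds=|X|^qdt$ give

$$X_t^h(u)=\tau(s)^{-1/q}\varphi_s(\hat u),\qquad\tau(s)=|u|^{-q}\exp\Big(pq\int_0^sg(\varphi_{s'}(\hat u))\,ds'\Big),\qquad t=\int_0^s\tau.\tag{10}$$

On $\mathcal N=\{u\in\mathcal K:G_h(u)<0\}$, the function $\tau$ decays exponentially. So the solution blows up at the finite time $T(u)=\int_0^\infty\tau$. The function $T$ is continuous on $\mathcal N$ by dominated convergence, and

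$$T(\lambda u)=\lambda^{-q}T(u),\qquad T(X_t^h(u))=T(u)-t.$$

The *level* of $u\in\mathcal N$ is $\operatorname{lev}(u)=\inf_{s\ge0}g(\varphi_s(\hat u))$. It is a negative critical value of $g$, and it is upper semicontinuous in $u$.

For a critical value $c<0$, set $\lambda_c=(pq|c|)^{-1/q}$ and

$$Z_c=\{\lambda_c\omega:\omega\in\Sigma,\ \nabla g(\omega)=0,\ g(\omega)=c\}.$$

This set is compact, and $\nabla G_h(z)=-z/q$ on it. For $z\in Z_c$, define the *radial arc* $\Gamma_z$. Define also the *zoom* $\mathcal S$:

$$\Gamma_z(\xi)=(1-\xi)^{-1/q}z,\qquad\mathcal S=2^{-1/q}X_{1/2}^h.$$

Fix $\rho_0\in(0,1/8)$ such that $\Gamma_z(\xi)\in\Omega_{\mathbb C}$ for all $z$ and all $|\xi|\le2\rho_0$. For $|\xi|\le\rho_0$ and $t\le1/2$, we have $X_t^h(\Gamma_z(\xi))=(1-\xi-t)^{-1/q}z$. Hence

$$\mathcal S(\Gamma_z(\xi))=\Gamma_z(2\xi),\qquad\text{and}\qquad T(\Gamma_z(\xi))=1-\xi\ \text{ for real }\xi.\tag{11}$$

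The next lemma is the usual cone estimate near an equilibrium.

**Lemma B.1.** Let $\omega\in\Sigma$ be a critical point of $g$ and let $\epsilon>0$. There are a compact neighborhood $N$ of $\omega$ and a constant $C$ such that any two orbits that stay in $N$ for all $s\ge0$ satisfy

$$|\varphi_s(\omega_1)-\varphi_s(\omega_2)|\le Ce^{\epsilon s}|\omega_1-\omega_2|.$$

*Proof.* In normal coordinates at $\omega$, the vector field has a symmetric differential $S$ at $\omega$. Given $\epsilon'>0$, on a small enough ball the difference $\delta$ of two orbits satisfies $|\delta'-S\delta|\le\epsilon'|\delta|$.

Write $\delta=\delta_++\delta_-$, where $\delta_+$ is the component on the positive eigenspaces of $S$. Let $\lambda>0$ be a lower bound for the positive eigenvalues, and take $2\epsilon'<\min(\lambda,\epsilon)$. Whenever $w=|\delta_+|^2-|\delta_-|^2$ is positive,

$$\tfrac12w'\ge\lambda|\delta_+|^2-\epsilon'|\delta|^2\ge(\lambda-2\epsilon')\,w.$$

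Since $w$ is bounded, it is never positive. Thus $|\delta|\le\sqrt2\,|\delta_-|$ at all times, and $\frac12(|\delta_-|^2)'\le\sqrt2\,\epsilon'|\delta_-|^2$. The claim follows. ∎

### B.2 Admissible arcs

An *arc* is a holomorphic map $\gamma:U\to\Omega_{\mathbb C}$, defined on an open disc with real center, such that $\gamma(U\cap\mathbb R)\subset\mathcal K$. A pair $(\gamma,r)$ of an arc and a control has *finite energy* if $E^r\circ\gamma\in L^1_{\rm loc}(U\cap\mathbb R)$.

We write $(\gamma_n,r_n)\to(\gamma,r)$ if the following two conditions hold:

- $r_n\to r$ in $L^1_{\rm loc}(\mathbb R_+;\mathcal F)$;
- on each compact subset of $U$, the arc $\gamma_n$ is defined for large $n$ and converges uniformly to $\gamma$.

A pair is *admissible* if it is a limit of pairs with finite energy.

**Lemma B.2.** A limit of admissible pairs is admissible. Finite energy and admissibility are each preserved by the following operations.

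- (a) $(\gamma,r)\mapsto(\gamma\circ\psi,r)$, where $\psi$ is a holomorphic map from a disc with real center into $U$, which is real and has nonzero derivative on the real axis.
- (b) $(\gamma,r)\mapsto(\lambda^{1/q}X_a^r\circ\gamma,\ r(a+\lambda\,\cdot))$, provided that $X_a^r$ is defined on $\gamma(U)$.

*Proof.* The first claim is a diagonal argument. For finite energy, (a) is a change of variables and (b) follows from (9). For admissibility, apply the operation to the approximating pairs on an exhausting sequence of discs, and use Lemma A.1 in case (b). ∎

The central step of the paper is the following statement.

**Proposition B.3.** If $(\gamma,h)$ is admissible and $\gamma(U\cap\mathbb R)\subset\mathcal N$, then $T\circ\gamma$ is constant on $U\cap\mathbb R$.

We argue by contradiction. There are finitely many levels, so we can choose a counterexample $\gamma$ for which $c=\max(\operatorname{lev}\circ\gamma)$ is as small as possible. By restriction to small discs, minimality gives:

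> $(\ast)$ If $(\beta,h)$ is admissible and $\beta$ maps real points into $\mathcal N$, then $T\circ\beta$ is locally constant on the open set $\{\operatorname{lev}\circ\beta<c\}$.

In Section B.3 we show that some radial arc of level $c$ is admissible. In Section B.4 we show that none is.

### B.3 Zooming in produces a radial arc

**Step 1: choice of a point.** Let $I=U\cap\mathbb R$. After shrinking $U$ slightly, we may assume that $\gamma$ is Lipschitz on $I$ and that $\gamma(I)$ is relatively compact in $\mathcal N$. The function $T\circ\gamma$ is still not constant. Choose $\epsilon>0$ with $pq\,g(\hat\gamma)\le-2\epsilon$ on $I$. Uniformly over the starting points $\gamma(\xi)$, formula (10) gives

$$C^{-1}e^{-Cs}\le\tau(s)\le Ce^{-2\epsilon s}.\tag{12}$$

Set $\omega_s(\xi)=\varphi_s(\hat\gamma(\xi))$, and let $I_c=\{\xi\in I:\operatorname{lev}\gamma(\xi)=c\}$. By $(\ast)$, the continuous function $T\circ\gamma$ takes countably many values outside $I_c$. So $T(\gamma(I_c))$ has positive measure.

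Cover the critical set of $g$ in $\Sigma$ by the interiors of finitely many neighborhoods $N$ from Lemma B.1. Every orbit converges. Hence $I_c$ is the countable union of the relatively closed sets

$$\{\xi\in I_c:\omega_s(\xi)\in N\text{ for all }s\ge s_0\},\qquad s_0\in\mathbb N.$$

One of these sets, which we call $Y$, has an image of positive measure under $T\circ\gamma$. Lemma B.1 gives

$$|\omega_s(\xi)-\omega_s(\xi')|\le Ce^{\epsilon s}|\xi-\xi'|\qquad(\xi,\xi'\in Y,\ s\ge0).\tag{13}$$

By (10), (12) and (13), the functions $\tau$ attached to $\xi$ and $\xi'$ differ by at most $Ce^{-\epsilon s}|\xi-\xi'|$. So $T\circ\gamma$ is Lipschitz on $Y$.

Let $\tilde T$ be a Lipschitz extension of $T\circ\gamma|_Y$ to $\mathbb R$. Then $\int_Y|\tilde T'|\ge|\tilde T(Y)|>0$. So $Y$ contains a density point at which $\tilde T$ has a nonzero derivative. After an affine change of parameter and a dilation of $\gamma$, both allowed by Lemma B.2, this point is $0$ and

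$$T(\gamma(\xi))=1-\xi+o(\xi)\qquad\text{as }\xi\to0\text{ in }Y.$$

Let $z\in Z_c$ be the point with direction $\lim_{s\to\infty}\omega_s(0)$.

**Step 2: convergence at the points of $Y$.** Set $\gamma_j(\xi)=\mathcal S^j(\gamma(2^{-j}\xi))$ wherever this is defined, and note that $\mathcal S^j=2^{-j/q}X^h_{1-2^{-j}}$. All estimates in this step are uniform over $\xi\in2^jY\cap[-\frac12,\frac12]$.

For large $j$, the point $\gamma_j(\xi)$ is defined and $T(\gamma_j(\xi))=1-\xi+o(1)$. Its direction is $\omega_s(2^{-j}\xi)$, where $s$ satisfies

$$\int_s^\infty\tau=2^{-j}(1-\xi+o(1)).$$

By (12), we have $s\to\infty$ and $e^{2\epsilon s}\le C2^j$. By (13), the direction is within $C2^{-j/2}$ of $\omega_s(0)$, so it tends to $\hat z$. The norm is determined by the identity $|u|^q=T(\hat u)/T(u)$. Since $T$ is continuous,

$$\sup\big\{|\gamma_j(\xi)-\Gamma_z(\xi)|:\xi\in2^jY,\ |\xi|\le\tfrac12\big\}\longrightarrow0.\tag{14}$$

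**Step 3: convergence on a disc.** By (11), there is $\eta_1>0$ with the following property. If $|\xi|\le\rho_0/2$ and $|u-\Gamma_z(\xi)|\le\eta_1$, then $\mathcal S(u)$ is defined and lies within distance $1$ of $\Gamma_z(2\xi)$.

Next we propagate smallness from the real axis. Consider holomorphic maps on $D_\rho$ that are bounded by $1$, and bounded by $\eta_2$ on a subset of $(-\rho,\rho)$ of measure at least $\rho$. As $\eta_2\to0$, such maps tend to $0$ locally uniformly. Indeed, any limit given by Montel's theorem vanishes on a real set of positive measure. Fix $\eta_2<1$ such that they are bounded by $\eta_1$ on $D_{\rho/2}$. By scaling, $\eta_2$ does not depend on $\rho$.

Choose $j_0$ such that, for all $j\ge j_0$:

- the supremum in (14) is at most $\eta_2$;
- $2^jY$ fills at least half of $(-\rho,\rho)$ for every $\rho\le\rho_0$.

Since $|\gamma_{j_0}(0)-z|<1$, there is $\rho\le\rho_0$ such that $\gamma_{j_0}$ is defined on $D_\rho$ and lies within distance $1$ of $\Gamma_z$ there.

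Suppose that $\gamma_j$ has this property for some $j\ge j_0$. Then it lies within $\eta_1$ of $\Gamma_z$ on $D_{\rho/2}$. So $\gamma_{j+1}(\xi)=\mathcal S(\gamma_j(\xi/2))$ has the property too. By induction it holds for all $j\ge j_0$. Now (14) shows that $\gamma_j\to\Gamma_z$ locally uniformly on $D_\rho$.

By Lemma B.2, the pair $(\Gamma_z|_{D_\rho},h)$ is admissible.

### B.4 A radial arc is not admissible

Let $(\gamma_n,r_n)$ now denote pairs with finite energy that converge to $(\Gamma_z,h)$. After reducing $\rho$, the arcs are defined on $D=D_\rho$ and converge uniformly there.

**Step 1: choice of a blow-up time.** Apply the weak-type maximal inequality of Hardy and Littlewood to $\|r_n-h\|1_{[0,3]}$. It gives times $t_n\to1$ such that

$$\sup_{0<a\le1/2}\frac1a\int_{t_n-a}^{t_n+a}\|r_n(t)-h\|\,dt\longrightarrow0.$$

Rescaling with $\lambda=t_n$, we may assume that $t_n=1$, with the supremum now over $a\le1/4$. Set

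$$r_{n,j}=r_n(1-2^{-j}+2^{-j}\,\cdot),\qquad\mathcal S_{n,j}=2^{-1/q}X_{1/2}^{r_{n,j}}.$$

For every $b\ge1$, we have $r_{n,j}\to h$ in $L^1(0,b)$ as $n\to\infty$, *uniformly in $j\ge0$*. The maximal bound covers the indices with $b2^{-j}\le1/4$, and only finitely many indices remain. By Lemma A.1, $\mathcal S_{n,j}\to\mathcal S$, uniformly in $j$, on a fixed neighborhood of the radial arcs $\Gamma_{z'}(\overline D)$, $z'\in Z_c$.

**Step 2: renormalization.** The function

$$\chi(u)=1-(u\cdot u/\lambda_c^2)^{-q/2}$$

is holomorphic near the radial arcs, and $\chi(\Gamma_{z'}(\xi))=\xi$. For an arc $\beta$ on $D$, set

$$\Delta(\beta)=\min_{z'\in Z_c}\sup_D|\beta-\Gamma_{z'}|.$$

Fix $\epsilon\in(0,\frac14)$ such that $\vartheta:=2^{p/q}(\frac12-\epsilon)>1$. This is possible because $p>q$. By continuity and (11), we can also take $\epsilon$ so small that every arc with $\Delta(\beta)\le\epsilon$ has the following properties:

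- (i) its values lie in a fixed compact subset of $\Omega_{\mathbb C}$, and it maps real points into $\mathcal N$;
- (ii) at real points, $g(\hat\beta)$ lies in a fixed closed interval that contains no critical value other than $c$;
- (iii) $T\circ\beta$ is not constant.

Let $\eta\in(0,\epsilon)$ be small, let $n$ be large, and let $j$ be arbitrary. If $\Delta(\beta)\le\eta$, then $\chi\circ\mathcal S_{n,j}\circ\beta$ is defined on $D_{2\rho/3}$, and it is as close as we wish to $\xi\mapsto2\xi$.

By Rouché's theorem, this map has a unique inverse $\psi:D_{11\rho/10}\to D_{3\rho/5}$. The inverse is holomorphic, real on the real axis, and close to $\xi\mapsto\xi/2$. Define

$$\beta^+=\mathcal S_{n,j}\circ\beta\circ\psi\quad\text{on }D,\qquad\text{so that }\chi\circ\beta^+=\mathrm{id}.$$

Let $J=[-3\rho/5,3\rho/5]$. We fix $\eta$ and $E_0>0$ such that, for all large $n$, all $j$ and all $\beta$ with $\Delta(\beta)\le\eta$,

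$$\Delta(\beta^+)\le\epsilon,\qquad|\psi'-\tfrac12|\le\epsilon\ \text{ on }D,\qquad E^{r_{n,j}}\circ\beta\ge E_0\ \text{ on }J.\tag{15}$$

The second bound comes from Cauchy's estimate. The third holds because, during $[0,1/2]$, these particles stay close to a radial solution and so travel at least a fixed distance.

Put $\gamma_{n,0}=\gamma_n$. As long as $\Delta(\gamma_{n,j})\le\eta$, put $\gamma_{n,j+1}=\gamma_{n,j}^+$. By Lemma B.2, every pair $(\gamma_{n,j},r_{n,j})$ has finite energy.

**Step 3: the iteration stops.** Let $\mathcal E_j=\int_JE^{r_{n,j}}(\gamma_{n,j}(\xi))\,d\xi$, which is finite. By (9) with $a=\lambda=1/2$,

$$E^{r_{n,j}}(u)\ge2^{p/q}E^{r_{n,j+1}}(\mathcal S_{n,j}(u)).$$

Since $\psi(J)\subset J$ and $\psi'\ge\frac12-\epsilon$, a change of variables gives $\mathcal E_j\ge\vartheta\,\mathcal E_{j+1}$. If the iteration never stopped, (15) would give $\mathcal E_0\ge\vartheta^jE_0|J|$ for all $j$, which is impossible.

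So the iteration stops at an index $j_n$ with

$$\eta<\Delta(\gamma_{n,j_n})\le\epsilon.$$

For each fixed $j$, we have $\gamma_{n,j}\to\Gamma_z$ uniformly on $D$. Hence $j_n\to\infty$.

**Step 4: the limit at the stopping index.** By Montel's theorem, along a subsequence, $\gamma_{n,j_n-i}\to\beta_i$ locally uniformly for every $i\ge0$. The convergence is in fact uniform on $D$, because each arc depends continuously on the restriction of its predecessor to $D_{2\rho/3}$. In the limit,

$$\beta_i=\mathcal S\circ\beta_{i+1}\circ\psi_i,\qquad\psi_i(D)\subset\overline{D_{3\rho/5}},\qquad|\psi_i'|\le\tfrac34,\qquad\Delta(\beta_i)\le\epsilon.$$

Moreover $\Delta(\beta_0)\ge\eta$ and $\chi\circ\beta_0=\mathrm{id}$. The pair $(\beta_0,h)$ is admissible, since $r_{n,j_n}\to h$ by Step 1.

For real $\xi\in D$, let $\xi_i=\psi_{i-1}\circ\dots\circ\psi_0(\xi)$. Then $\beta_0(\xi)=\mathcal S^i(\beta_i(\xi_i))$. Each of these zooms advances the time $s=\int|X|^qdt$ by at least a fixed amount. So

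$$\hat\beta_i(\xi_i)=\varphi_{-s_i}(\hat\beta_0(\xi))\qquad\text{with }s_i\to\infty,$$

and these points converge to a critical point $\omega$. By (ii), $g(\omega)=c$.

The point $\omega$ does not depend on $\xi$. Indeed $|\xi_i-\xi_i'|\le(3/4)^i|\xi-\xi'|$, and the arcs $\beta_i$ are uniformly Lipschitz on $J$ by Cauchy's estimate.

Thus, for each real $\xi$, either $\hat\beta_0(\xi)=\omega$ or $g(\hat\beta_0(\xi))<c$. In the first case, the identity $\chi(\beta_0(\xi))=\xi$ gives $\beta_0(\xi)=\Gamma_{\lambda_c\omega}(\xi)$. These two holomorphic maps are distinct, because $\Delta(\beta_0)>0$. So the first case occurs only on a discrete set.

Outside this set, the level of $\beta_0(\xi)$ is less than $c$. By $(\ast)$ and continuity, $T\circ\beta_0$ is constant. This contradicts (iii), and Proposition B.3 is proved. ∎

## C Proof of the rigidity theorem

Let $r$ be a control with $E^r\in L^1_{\rm loc}(\Omega)$. Fix $b>0$ and $\theta_0\ne0$. The point $o=(0,\theta_0)$ is at rest for every control. Define the real symmetric matrix

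$$A(t)=\big(\langle r(t),B_{ij}(\theta_0)\rangle\big)_{i,j}.$$

For $\lambda\in\mathbb C$, let $P_\lambda$ be the value at time $b$ of the solution of $P'=-\lambda A(t)P$ with $P(0)=\mathrm{Id}$.

### C.1 No exponential growth at a rest point

**Lemma C.1.** $\limsup_{\lambda\to+\infty}\lambda^{-1}\log\|P_\lambda\|\le0$.

*Proof.* Otherwise there are $\kappa>0$, real numbers $\lambda_n\to\infty$ and unit vectors $e_n\in\mathbb R^k$ such that $|P_{\lambda_n}e_n|\ge e^{2\kappa\lambda_nb}$. We construct an arc that contradicts Proposition B.3.

Set $r_n=r(\cdot/\lambda_n)$. By (9), $E^{r_n}\in L^1_{\rm loc}(\Omega)$. The Hessian of $G_{r(t)}$ at $o$ is $\operatorname{diag}(A(t),0)$. So the differential of $X^{r_n}_{\lambda_nb}$ at $o$ sends $(e_n,0)$ to $(P_{\lambda_n}e_n,0)$.

Take a closed complex ball $\mathcal B\subset\Omega_{\mathbb C}$ with center $o$ and radius $\eta$, whose real points lie in the interior of $\mathcal K$. There is $L$ such that $|\nabla G_h(u)|\le L|u-o|$ near $\mathcal B$ whenever $\|h\|\le\Lambda$.

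Let $\alpha_n(\xi)=o+\xi(e_n,0)$ on $D_\eta$. By Tonelli's theorem, almost every small real translate of $\alpha_n$ has finite energy for $r_n$. Hence $(\alpha_n,r_n)$ is admissible.

**Step 1: times of steady expansion.** Let $\rho_n(t)$ be the largest radius such that $X_s^{r_n}(\alpha_n(\xi))\in\mathcal B$ for all $|\xi|<\rho_n(t)$ and all $s\le t$. The Schwarz lemma gives

$$|X_t^{r_n}(\alpha_n(\xi))-o|\le\eta|\xi|/\rho_n(t).\tag{16}$$

With Grönwall's lemma, this yields $\rho_n(t+s)\ge e^{-Ls}\rho_n(t)$. So $\ell_n=\log(\eta/\rho_n)$ is nondecreasing and $L$-Lipschitz, with $\ell_n(0)=0$. Letting $\xi\to0$ in (16) gives $\ell_n(\lambda_nb)\ge2\kappa\lambda_nb$.

Let $H_n\subset[0,\lambda_nb]$ be the set of times at which $\ell_n(t)-\kappa t$ equals its running maximum. The running maximum is $L$-Lipschitz, is locally constant outside $H_n$, and increases by at least $\kappa\lambda_nb$. Hence $|H_n|\ge a\lambda_n$, where $a=\kappa b/L$. By the definition of $H_n$,

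$$\rho_n(t-s)\ge e^{\kappa s}\rho_n(t)\qquad(t\in H_n,\ 0\le s\le t).\tag{17}$$

**Step 2: times at which the control is nearly constant.** Extend $r$ by zero to negative times, and set

$$w_n(t)=\int_{\mathbb R}e^{-|s|}\,\|r(t+s/\lambda_n)-r(t)\|\,ds.$$

Translations are continuous in $L^1$, so $w_n\to0$ in $L^1(0,b)$. Finite Borel measures on $\mathcal F$ are tight. So there is a compact set $K\subset\mathcal F$ such that $r(t)\in K$ outside a subset of $[0,b]$ of measure at most $a/4$.

The set of times $t\in H_n/\lambda_n$ with $t\ge a/4$ and $r(t)\in K$ has measure at least $a/2$. We can therefore pick $t_n$ in it with $w_n(t_n)\to0$. Along a subsequence, $r(t_n)$ converges to some $h$.

Set $s_n=\lambda_nt_n\in H_n$. Then $s_n\to\infty$, and $r_n(s_n-i+\cdot)\to h$ in $L^1_{\rm loc}$ for every integer $i$.

**Step 3: an arc that leaves the rest point.** For $i\ge1$ and large $n$, define

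$$\gamma_{n,i}(\xi)=X^{r_n}_{s_n-i}\big(\alpha_n(\rho_n(s_n)\,\xi)\big),\qquad|\xi|<e^{\kappa i}.$$

By (17), these arcs take values in $\mathcal B$. Along a subsequence they converge locally uniformly to arcs $\gamma_i$ with $\gamma_i(0)=o$. The pair $(\gamma_1,h)$ is admissible by Lemma B.2.

The intermediate trajectories stay in $\mathcal B$. So Lemma A.1 and the Schwarz lemma give, for $|\xi|<e^{\kappa i}$,

$$\gamma_i(\xi)=X_1^h(\gamma_{i+1}(\xi)),\qquad|\gamma_i(\xi)-o|\le\eta|\xi|e^{-\kappa i}.\tag{18}$$

The arc $\gamma_1$ is not constant. Indeed, by the maximality of $\rho_n(s_n)$, there is a parameter $|\xi_n|\le e^{\kappa/2}$ whose trajectory leaves $\mathcal B$ by time $s_n$. By (17), it is still in $\mathcal B$ at time $s_n-1$. Grönwall's lemma then gives $|\gamma_{n,1}(\xi_n)-o|\ge\eta e^{-L}$, and this bound passes to the limit.

Consequently $\gamma_1(\xi)\ne o$ on some real interval $(0,\delta)$. By (18), each such point lies on a non-constant gradient trajectory of $G_h$ that comes from $o$. So $G_h(\gamma_1(\xi))<G_h(o)=0$.

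Proposition B.3 applies on the disc with diameter $(0,\delta)$, and shows that $T\circ\gamma_1$ is a finite constant there. But $o$ is at rest, so $T(\gamma_1(\xi))\to\infty$ as $\xi\to0$. This is a contradiction. ∎

### C.2 Proof of Theorem 3.1

We use the Phragmén–Lindelöf principle in two forms, for functions that are holomorphic near a closed sector.

- On a quadrant, a function that is $O(e^{C|\lambda|})$ and bounded on the two edges is bounded.
- On a half-plane, a bounded function is bounded by its supremum on the boundary.

Let $v\in\mathbb R^k$ be a unit vector and set $\Psi(\lambda)=v\cdot P_\lambda v$. This function is entire and satisfies $|\Psi(\lambda)|\le e^{C|\lambda|}$. For imaginary $\lambda$, the matrix $P_\lambda$ is unitary because $A(t)$ is real and symmetric. So $|\Psi|\le1$ on the imaginary axis.

Let $\epsilon>0$. By Lemma C.1, $e^{-\epsilon\lambda}\Psi(\lambda)$ is bounded on the positive real axis. It is therefore bounded on both quadrants of the right half-plane, and hence bounded by $1$ on that half-plane.

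Letting $\epsilon\to0$, we get $\Psi(\lambda)\le1=\Psi(0)$ for all $\lambda>0$. Therefore

$$0\ge\Psi'(0)=-\int_0^bv\cdot A(t)v\,dt=-2\int_0^b\langle r(t),\Phi(v,\theta_0)\rangle\,dt.$$

Here $b$, $v$ and $\theta_0\ne0$ were arbitrary. Since $\Phi$ is quadratic in $v$ and vanishes at $\theta=0$, the theorem follows. ∎

## D Proofs for the case studies

### D.1 Proof of Proposition 4.1

The cone $\mathcal C$ is a subspace. Projecting $y$ onto it changes neither the flow nor $F-F^*$. So we assume $y\in\mathcal C$, and then $F^*=0$.

We first claim that $F(\mu_{m,1})\to0$ and $W_2(\mu_{m,1},\mu_0)\to0$, uniformly over $\|y\|\le b$. By compactness, it suffices to consider targets $y_m\to y$ along a subsequence of widths. The bounds (4) hold for these flows, so Corollary 3.2 applies with $f=y$. Since $\frac12\|y-y_m\|^2\to0$, the proof of Theorem 3.3 gives the claim.

For a unit vector $h\in\mathcal C$, the polynomial $G_h$ is not constant. So $\int\min(|\nabla G_h|^2,1)\,d\mu_0>0$. This integral is jointly continuous in $h$ and in the measure. By compactness of the unit sphere of $\mathcal C$, there are $\kappa,\delta>0$ such that

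$$\int|\nabla G_h|^2d\mu\ge\frac\kappa2\|h\|^2\qquad\text{for }h\in\mathcal C\text{ and }W_2(\mu,\mu_0)\le\delta.$$

Let $S(t)=(\frac1m\sum_i|u_i'|^2)^{1/2}$, which bounds the speed of $\mu_{m,t}$ in $W_2$. While $\mu_{m,t}$ stays in this ball, we have $S^2\ge\kappa F$. By (3),

$$\frac d{dt}F\le-\kappa F,\qquad\frac d{dt}\sqrt F\le-\frac{\sqrt\kappa}2\,S.$$

So the length traveled in the ball after time $1$ is at most $2\sqrt{F(\mu_{m,1})/\kappa}$.

For large $m$, this length and $W_2(\mu_{m,1},\mu_0)$ are both less than $\delta/2$, and $F(\mu_{m,1})\le e^{-\kappa}$. The flow then stays in the ball for all $t\ge1$. It has finite length, so the particles converge, and $F(\mu_{m,t})\le e^{-\kappa t}$. ∎

### D.2 Proof of Proposition 4.2

The function $\sigma$ is holomorphic near every compact real interval, and the inputs are bounded. So (7) is gated, with $v=(a,b)$ and $q=1$. Changing the sign of $a$ shows that $\mathcal C=-\mathcal C$. The loss satisfies Assumption 2.2(1); see [1, Lemma D.1]. By Theorem 3.3, it remains to prove that $\mathcal C=L^2(\mathbb P_x)$.

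**Density.** Let $h$ be orthogonal to $\mathcal C$ and let $w$ be a unit vector in the input space. Choose $b$ such that $b\cdot\bar x=1$, and take $\theta=(sw,\sqrt{1-s^2})$. For small $s$,

$$0=\sum_{j\ge0}\frac{s^j}{j!}\,\sigma^{(j)}\big(\sqrt{1-s^2}\big)\int h(x)\,(w\cdot x)^j\,d\mathbb P_x(x).$$

The number $\sigma^{(j)}(1)$ is the value of an integer polynomial of degree $j+1$ at the transcendental number $1/(1+e^{-1})$. So it is not zero. Considering the lowest order in $s$, we find that all the integrals vanish. Thus $h$ is orthogonal to all polynomials, and $h=0$.

**Lower layers.** The energy identity for the joint flow bounds the mean energy of the particles. It also gives $|\zeta(t)-\zeta_0|\le C\sqrt t$, uniformly in $m$. For $t\le1$, the points $H_{\zeta(t)}(x)$ therefore lie in a fixed ball.

Take for $\mathcal F$ a Hilbertian Sobolev space on this ball that embeds in the continuous functions. The unit (7) is jointly analytic in the parameters and the input, so it is still gated as a map into $\mathcal F$.

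Let $R_\zeta(f)=R(f\circ H_\zeta)$. On $[0,1]$, the particles are driven by $r_m(t)=R'_{\zeta(t)}(f_m(t))$. This control is uniformly bounded, because the risk is bounded and $\mathcal F$ embeds in the continuous functions. After time $1$, set the control to zero and freeze the particles. Then (4) holds.

Let $\mathsf R_m(t)$ be the risk of the joint flow, which is nonincreasing in $t$. Convexity of $R_\zeta$ and both parts of Corollary 3.2 give, for $f\in\mathcal C$ and $0<t'\le\min(t,1)$,

$$\limsup_m\mathsf R_m(t)\le\limsup_m\frac1{t'}\int_0^{t'}\mathsf R_m(s)\,ds\le\sup_{|\zeta-\zeta_0|\le C\sqrt{t'}}R_\zeta(f).$$

Letting $t'\to0$ gives the bound $R(f\circ H_{\zeta_0})$.

Finally, $H_{\zeta_0}$ is a homeomorphism from the support of $\mathbb P_x$ onto its image. The density argument, applied to the image measure, shows that the functions $f\circ H_{\zeta_0}$ with $f\in\mathcal C$ are dense in $L^2(\mathbb P_x)$. ∎

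### D.3 Proof of Proposition 4.3

The maps $\Phi$ and $V$ are gated, with $p=3$. Since $|a^2-b^2|\le a^2+b^2$, we have $J(\nu_{m,t})\le F(\mu_{m,t})$.

Conversely, let $\iota$ be a Borel right inverse of $\pi$, and let $\nu=\nu_+-\nu_-$ be the Jordan decomposition of a signed measure. Push $\nu_+$ forward by $x\mapsto(1,0,\iota(x))$ and $\nu_-$ by $x\mapsto(0,1,\iota(x))$. The sum $\mu$ of these two measures satisfies $F(\mu)=J(\nu)$. Hence $F^*\le\inf J$, and Theorem 3.3 gives the result. ∎
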